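# Bounding Local VC-Dimension for Neural Networks: Removing the Quadratic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index formula of Morse is used to show that Khovanskii's factor 2^{q(q−1)/2} is not needed locally. A system of n polynomial equations in n variables and a chain of q Pfaffian, or merely Noetherian, functions, with all degrees at most d, has at most (40d(n+q+1))^{n+q+1} nondegenerate solutions in a small ball. The radius does not depend on the coefficients of the equations. Hence a sigmoidal network with m nodes, w weights and polynomials of degree d has VC-dimension O(mw log(mwd)) on bounded inputs and a sufficiently small ball of weights. For arbitrary real weights, noiseless labels and any fixed input distribution of bounded support, the prediction error after ν examples can be made O(mw log(mwd))/ν for all large ν. Both bounds are optimal up to the logarithm. The radius is not estimated, and the global VC-dimension bound is not improved.

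## 1 Introduction

Our setting is that of Karpinski and Macintyre [KM95], [KM97]. Background on transversality and indices is in [H76], and on o-minimality in [D98].

In [KM95] the VC-dimension of a sigmoidal network with m nodes, w weights and polynomials of degree d is bounded by mw(mw−1) + O(mw log(mwd)). The first term comes from the factor 2^{q(q−1)/2} in Khovanskii's theorem ([K91]; see [LN26] for a recent account). His proof eliminates q transcendental functions in succession and doubles a degree at each step. Karpinski and Macintyre expected that a simultaneous elimination would bring the first term down to mw. For m of order w this would nearly match the lower bound of order w² of Koiran and Sontag [KS97].

We carry out a simultaneous elimination in the local case. It gives the expected bound whenever, on each input, the arguments of the activation functions stay close to bounded reference values. This is enough to remove the quadratic term from the asymptotic learning curve for bounded inputs, with no restriction on the weights. It falls short of the global VC-dimension bound, which remains open.

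The closest earlier work concerns multiplicities. Gabrielov's bound for Pfaffian intersections [G95] retains the factor 2^{q(q−1)/2}. For one variable, Gabrielov [G99] obtained a singly exponential bound by expressing the multiplicity of a zero of Q along a vector field ξ through Euler characteristics of the sets Q = ξQ = ⋯ = ξ^kQ = 0. We borrow the use of these sets. Gabrielov and Khovanskii [GK98] treated isolated Noetherian intersections in several variables, with a much larger bound. They asked how many solutions can emerge from a non-isolated intersection, and effective answers are in [BN15] and [B24]. The non-isolated case is the one needed for VC-dimension.

Our argument runs as follows. If every neighbourhood of a point holds many solutions of some system, there is a one-parameter family of semi-algebraic sets which shrink to that point and record the solutions. The shrinking pushes everything towards the graph of the transcendental functions. A suitable vector field therefore has zeros only on that graph. Its index counts the solutions, and Morse's formula computes the same index from semi-algebraic data alone.

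## 2 Formulation and Main Results

**2.1.** Let U ⊂ R^n be open. A *Noetherian chain* of length q and degree at most d ≥ 1 is an analytic map f = (f_1, …, f_q): U → R^q with

∂f_i/∂x_k = G_{ik}(x, f(x)),

where the G_{ik} are polynomials of degree at most d. It is *Pfaffian* if G_{ik} involves only x, f_1, …, f_i. We never use this triangularity.

A *system* is a list of equations P_1(x, f(x)) = ⋯ = P_n(x, f(x)) = 0, where the P_j are real polynomials of degree at most d. A solution is *nondegenerate* if the Jacobian with respect to x is invertible there.

**Theorem 1.** *Fix a Noetherian chain of length q and degree at most d on U, and put N = n + q. For every compact Z ⊂ U there is r > 0 such that every system has at most*

B = (40d(N+1))^{N+1}

*nondegenerate solutions in any ball of radius r centred in Z.*

**Note:** Suppose that n = 1 and that x, f_1, …, f_q are algebraically independent. Interpolation then produces C(d+N, N) − 1 nondegenerate solutions in any interval, where C denotes the binomial coefficient. So the exponent of d cannot be lowered below N.

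### 2.2 Application to Neural Nets

An *architecture* has inputs v ∈ R^k, weights θ ∈ R^w and m computation nodes. Node j computes

t_j = p_j(v, θ, y_1, …, y_{j−1}),  y_j = σ_j(t_j).

The input receives label 1 if τ(v, θ) = p_{m+1}(v, θ, y_1, …, y_m) is positive, and label 0 otherwise. The remaining parameters are:

i) ℓ and D ≥ 1: each activation σ_j belongs to a Noetherian chain on all of R^{e_j}, where e_j ≤ ℓ, of length at most ℓ and degree at most D;

ii) d ≥ 1: each p_j with j ≤ m is an e_j-tuple of polynomials, and these and p_{m+1} have degree at most d.

The standard sigmoid σ(t) = 1/(1+e^{−t}) has ℓ = 1 and D = 2. Also covered are tanh, arctan, erf, sin, and everywhere defined multivariate Pfaffian activations. With logarithms to base 2, put

V = 10 ℓmw log(800 ℓ m² w (d+D)).

Write t(v, θ) = (t_1, …, t_m). Call a pair X ⊂ R^k, Θ ⊂ R^w *(r, T)-narrow* if for each v ∈ X there is a vector c_v with |c_v| ≤ T and |t(v, θ) − c_v| ≤ r for all θ ∈ Θ.

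**Theorem 2.** *For every architecture and every T there is r > 0 such that, whenever (X, Θ) is (r, T)-narrow, the classifiers on X with weights in Θ have VC-dimension at most V.*

*In particular, if X is bounded, then every weight vector has a neighbourhood on which the VC-dimension is at most V.*

**Note:** For the standard sigmoid, V = O(mw log(mwd)), which is the order anticipated in [KM95, 3.2]. For fixed m and d it is O(w log w). Narrowness itself puts no bound on the size of the inputs or the weights.

**2.3.** Let μ be a distribution on the inputs and θ a weight vector. A *prediction rule* receives ν independent μ-random inputs labelled by θ, and guesses the label of one more. Let err_ν(μ, θ) be its probability of error.

**Theorem 3.** *For every architecture there is one prediction rule with the following property. For every μ of bounded support and every θ ∈ R^w there are C, c > 0 such that*

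err_ν(μ, θ) ≤ V/(ν+1) + Ce^{−cν} *for all ν.*

**Theorem 4.** *For all m, w ≥ 1 there is an architecture with the standard sigmoid and d = 2 such that:*

*(a) for every r > 0, some (r, 0)-narrow pair has VC-dimension at least mw;*

*(b) for every prediction rule there are μ on [−1,1]^k and θ ∈ [−1,1]^w with limsup_ν ν · err_ν(μ, θ) ≥ mw/12.*

**Note:** The bound of [KM95] gives the coefficient O(m²w² + mw log d) for 1/ν. Theorems 3 and 4 determine the best coefficient, in the worst case over architectures, up to a logarithm. Since C and c depend on μ and θ, Theorem 3 is not a uniform bound on sample size. The rule need not be efficient, nor output a network.

## 3 Proof of Theorem 1

**3.1.** We use three known tools.

*Definability* ([D86], [D98]). "Definable" refers to the o-minimal structure R_an, the real field with restricted analytic functions. It has definable choice, and the Euler characteristic χ is a definable function on any definable family of compact sets. Near 0⁺, a definable function of one variable is analytic and is given by a convergent Puiseux series, which may be differentiated termwise.

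*Morse's formula* ([M29]; see also [P68]). Let X_0 be a compact N-manifold with boundary, and φ a vector field with no zeros on ∂X_0. Let Ind(φ, X_0) be the sum of the indices of its zeros, after a small perturbation. Suppose X_0 ⊃ X_1 ⊃ ⋯ ⊃ X_N, where X_k is a compact (N−k)-manifold with boundary, possibly empty, and X_{k+1} ⊂ ∂X_k. Suppose that along ∂X_k the field φ lies in the tangent space of X_k, points strictly into X_k on X_{k+1} ∖ ∂X_{k+1}, and points strictly out of X_k off X_{k+1}. Then

Ind(φ, X_0) = Σ_{k=0}^{N} (−1)^k χ(X_k).  (1)

This is the iterate of the identity Ind(φ, X_0) + Ind(φ′, X_1) = χ(X_0), where φ′ is the component of φ tangent to ∂X_0.

*Milnor's bound* ([M64, Theorem 3]). A subset of R^e defined by weak polynomial inequalities, whose degrees sum to Δ, has total Betti number at most ½(Δ+2)(Δ+1)^{e−1}.

**3.2. A shrinking family.** By the Lebesgue number lemma, it suffices to show that each point of U has a neighbourhood in which no system has more than B nondegenerate solutions. Suppose this fails at some point. After translations the point is 0 and f(0) = 0. Fix r_0 such that U contains the closed ball |x| ≤ r_0.

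We claim that for each s ∈ (0, r_0) there is a polynomial Q(x, y) on R^N, of degree at most 2d, such that:

(i) {Q ≤ 1} lies in the ball |(x, y)| < s;

(ii) 0 is a regular value of h(x) = Q(x, f(x)) on |x| < r_0;

(iii) the compact manifold Y = {h ≤ 0} has χ(Y) > B.

Take a system P with B+1 nondegenerate solutions satisfying |(x, f(x))| < s. Subtract from P a small regular value of x ↦ P(x, f(x)). These solutions persist, and all solutions become nondegenerate. In particular, only finitely many have |(x, f(x))| ≤ s.

Choose s′ < s so that more than B solutions have |(x, f(x))| < s′ and none has |(x, f(x))| = s′. Put

Q = A_1(A_2|P|² + |x|² + |y|² − s′²).

If A_1(s² − s′²) > 1, then (i) holds. Surround the solutions with |(x, f(x))| < s′ by small disjoint balls. For large A_2, the function h has positive definite Hessian on each of these balls, is negative at their centres, and is positive outside them. So Y is a disjoint union of more than B smooth convex bodies. This proves the claim.

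Conditions (i)–(iii) are definable in s and the coefficients of Q. So we can choose Q = Q(s, x, y) with coefficients definable and analytic in s ∈ (0, ε). Write h(s, x) and Y_s accordingly, and ∇ for the gradient in x. We shall decrease ε finitely many times without comment.

**3.3. A semi-algebraic vector field.** On Ω = (0, ε) × {|x| < r_0} × R^q put

u = y − f(x),  D_k = ∂/∂x_k + Σ_i G_{ik}(x, y) ∂/∂y_i.

Then D_k u_i = G_{ik}(x, y) − G_{ik}(x, f(x)), which is O(|u|) on |(x, y)| < r_0. Where u = 0, we have D_kQ = ∂h/∂x_k.

The set ∂Y_s is compact and nonempty. Define

a(s) = min over ∂Y_s of |∇h|,  b(s) = max over ∂Y_s of |∂h/∂s| / |∇h|.

We have a(s) > 0. The maximum b(s) is attained along a definable arc x(s) with |x(s)| < s. By its Puiseux expansion, x′(s) is bounded. Differentiating h(s, x(s)) = 0 gives b(s) ≤ |x′(s)|. So there is a constant κ with κ > 2b(s) for all s. Put

Π = Σ_k (D_kQ)² + a(s)²,  R = √Π,

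ξ = ∂/∂s − (κ/R) Σ_k (D_kQ) D_k.

Since |D_kQ| ≤ R, there is a constant C_0 with

|ξ(|u|²)| ≤ C_0|u|² on |(x, y)| < r_0.  (2)

Where u = 0 and Q = 0 we have R ≤ √2 |∇h|, and so ξQ ≤ |∇h| (b(s) − κ/√2). Thus

∇h ≠ 0 and ξQ < 0 wherever u = 0 and Q = 0.  (3)

**3.4. General position.** By (i), (3) and compactness, there is a definable δ(s) ∈ (0, 1) such that ∇h ≠ 0 and ξQ < −δ(s) at all points with u = 0 and |Q| ≤ δ(s). For a large integer L, all the polynomials

π(s) = s^L(α_0 + α_1s + ⋯ + α_Ns^N), |α_i| < 1,

satisfy |π|, |π′| < δ for small s.

Replace Q by Q + π, keeping a, κ and ξ. The functions D_kQ do not change, and (2) and (3) remain true. The manifold Y_s changes by a diffeomorphism, since no critical value is crossed. The compact set

S_s = {(x, y) : Q(s, x, y) ≤ 0}

still lies in the ball of radius s. We regard it as a subset of the corresponding slice of Ω.

Put Z_0 = Ω, and

Z_k = {Q = ξQ = ⋯ = ξ^{k−1}Q = 0} for 1 ≤ k ≤ N+1.

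We have ξ^iπ = π^{(i)}, and the Wronskian of s^L, …, s^{L+N} does not vanish. By parametric transversality we can therefore fix α so that, for each k, the equations of Z_k have independent differentials on Z_k.

The critical values of s on Z_k form a definable null set, which is finite. After decreasing ε,

ds, dQ, …, d(ξ^{k−1}Q) are independent on Z_k.  (4)

In particular Z_{N+1} is empty, since dim Ω = N+1.

**3.5. Localizing the zeros.** The next lemma is the main use of the shrinking of S_s.

**Lemma.** *For all small s, every k, and every p ∈ S_s ∩ Z_k with u(p) ≠ 0, there is a vector ψ tangent to Z_k at p such that ψs = 1 and ψ(|u|²) > ξ(|u|²).*

*Proof.* Otherwise there are a fixed k and a definable arc p(s) ∈ S_s ∩ Z_k of points at which no such vector exists. The velocity of the arc is tangent to Z_k and has s-component 1. By (2), the function g(s) = |u(p(s))|² therefore satisfies g′ ≤ C_0g.

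But g is positive and tends to 0 with s. Its Puiseux series has a leading exponent γ > 0, so g′/g ∼ γ/s → ∞. This is a contradiction. ∎

Fix such an s. We construct a vector field φ near S_s, tangent to the slice, such that

φ(|u|²) < 0 wherever u ≠ 0,  (5)

φ(ξ^iQ) = ξ^{i+1}Q on Z_j, for all i < j.  (6)

These conditions are preserved by partitions of unity, so it suffices to work near a point p ∈ S_s. Let p ∈ Z_k ∖ Z_{k+1}, and take a neighbourhood of p which misses Z_{k+1}. We set φ = ξ − ψ, where ψ is a local field with ψs = 1 and ψ(ξ^iQ) = 0 for i < k. This makes φ tangent to the slice and gives (6). It remains to choose ψ so that (5) holds.

If u(p) ≠ 0, use (4) to include s, Q, …, ξ^{k−1}Q in a coordinate system. Extend the vector of the Lemma with constant coefficients. Then (5) holds near p.

If u(p) = 0, then k ≤ 1 by (3). Also by (3), the functions s, u_1, …, u_q, together with Q when k = 1, are part of a coordinate system. So we may prescribe in addition ψu = ξu + u. Then φu = −u, and (5) holds.

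**3.6. The index.** Use (x, u) as coordinates on the slice, and compare φ with φ_0 = (−∇h(x), −u).

At a point of ∂S_s with u ≠ 0, both fields strictly decrease |u|². At a point of ∂S_s with u = 0, both strictly decrease Q, since there φQ = ξQ < 0 and φ_0Q = −|∇h|² < 0. So the linear homotopy from φ to φ_0 has no zeros on ∂S_s. The product formula for degrees and the Poincaré–Hopf theorem give

Ind(φ, S_s) = (−1)^q Ind(−∇h, Y_s) = (−1)^N χ(Y_s).

Now let X_k be the part of the slice defined by

Q = ⋯ = ξ^{k−1}Q = 0, ξ^kQ ≤ 0.

Then X_0 = S_s. By (4), X_k is a compact (N−k)-manifold whose boundary is the slice of Z_{k+1}. On that boundary, (6) says that φ is tangent to Z_k and that φ(ξ^kQ) = ξ^{k+1}Q. So φ points strictly inward where ξ^{k+1}Q < 0, and strictly outward where ξ^{k+1}Q > 0. Formula (1) applies, and

χ(Y_s) = (−1)^N Σ_{k=0}^{N} (−1)^k χ(X_k).  (7)

The functions f_1, …, f_q do not occur on the right side.

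**3.7. Degrees.** Put ζ = R²ξ. By induction on k, the equations ζ^iQ = 0 for i < k define Z_k, and ζ^kQ = R^{2k}ξ^kQ on Z_k. So ξ may be replaced by ζ in the definition of X_k.

Treat R as a further variable. We have

ζR = ½ (R ∂Π/∂s − κ Σ_k (D_kQ)(D_kΠ)).

Hence ζ acts on polynomials in (x, y, R) whose coefficients are functions of s. Since deg D_kQ ≤ 3d−1 and deg Π ≤ 6d−2, it raises degrees by at most 10d. So deg ζ^kQ ≤ 10d(k+1).

Thus X_k is homeomorphic to the subset of R^{N+1} given by

R ≥ 0, (R² − Π)² + Σ_{i<k} (ζ^iQ)² ≤ 0, ζ^kQ ≤ 0.

For k ≤ N these degrees sum to at most 30d(N+1) + 1. By (7) and Milnor's bound,

χ(Y_s) ≤ ½(N+1)(32d(N+1))^{N+1} ≤ B,

where we used j/2 ≤ (5/4)^j. This contradicts (iii), and Theorem 1 is proved. ∎

## 4 Proofs for Neural Nets

**4.1. Proof of Theorem 2.** The counting follows Warren [W68] and [KM97]. We add constraints which keep the critical points in the narrow range.

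For 1 ≤ j ≤ w, take variables consisting of j copies of the vector t and w + j further scalars. Evaluate the chains of σ_1, …, σ_m on each copy of t. This gives a Noetherian chain with

N + 1 ≤ 2ℓmw + 2w + 1 ≤ 5ℓmw.

Apply Theorem 1 to it with the degree bound d′ = 2m(d+D). Take as centres the points at which each copy of t has norm at most T and the further scalars vanish. Let r_1 be the least of the w radii obtained. Put r = r_1/(4√w), and

B_1 = (400 ℓm²w(d+D))^{5ℓmw}.

Let (X, Θ) be (r, T)-narrow, and let v_1, …, v_M ∈ X be shattered. Fix one weight vector in Θ for each labelling. Define 2M functions of θ:

g_i = τ(v_i, θ) − ε_i,  g_{M+i} = |t(v_i, θ) − c_{v_i}|² − ρ_i.

Here r² < ρ_i < 4r², and ε_i > 0 is less than every positive value of τ(v_i, ·) at the chosen weight vectors.

By Sard's theorem we can choose these constants so that, for every index set I, the gradients of the g_i with i ∈ I are independent on

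W_I = {θ : g_i(θ) = 0 for all i ∈ I}.

In particular W_I is empty if |I| > w. Choose θ_0 so that |θ − θ_0|² is a Morse function on every W_I. Almost every θ_0 will do.

To a labelling attach the closed set defined by g_i ≥ 0 for the inputs labelled 1, g_i ≤ 0 for those labelled 0, and g_{M+i} ≤ 0 for all i. It is nonempty. Let θ* be a point of it nearest to θ_0, and let I = {i : g_i(θ*) = 0}. Then θ* is a critical point of |θ − θ_0|² on W_I. The pair (I, θ*) determines all but at most |I| of the labels.

Fix I. If I is empty, then θ* = θ_0. Otherwise each θ* that occurs with I extends to a nondegenerate solution of the Lagrange system

g_i(θ) = 0 (i ∈ I),  θ − θ_0 = Σ_{i∈I} λ_i∇g_i(θ).

For each i ∈ I, adjoin a copy of t together with its defining equations t_j = p_j(…) at the corresponding input. These equations are unitriangular in t, so nondegeneracy is preserved.

By the chain rule, the θ-derivatives of t_j are polynomials of degree at most j(d+D−1) in θ, t and the chain functions. The same holds for τ, with j = m+1. So we have a system of degree at most (m+1)(d+D) ≤ d′.

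At each of our solutions, every copy of t is within 2r of the relevant vector c_v. The variables θ and λ occur only polynomially, so we may rescale them until they are as small as we please at these finitely many solutions. All these solutions then lie in one ball of radius r_1 with an admissible centre. There are therefore at most B_1 of them.

For M ≥ w it follows that

2^M ≤ B_1 Σ_{j≤w} C(2M, j) 2^j ≤ B_1(4eM/w)^w.

Since log(4ez) ≤ z/2 + 4 for z > 0, we get M ≤ 2 log B_1 + 8w ≤ V.

Finally let X be bounded and θ given. Take c_v = t(v, θ), and let T bound these vectors. By uniform continuity, a small ball about θ forms an (r, T)-narrow pair with X. ∎

**4.2. Proof of Theorem 3.** We use the one-inclusion rule [HLW94]. For a class of VC-dimension at most V, this rule does not depend on the order of the examples and has the following property. Given ν+1 inputs labelled by a member of the class, at most V of them are mispredicted from the other ν. Selection among countably many classes is a standard device; cf. [BI94], [BHMST23].

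Enumerate the pairs (K_j, Θ_j) in which K_j is a cube [−i, i]^k with i an integer, Θ_j is a ball with rational centre and radius, and the VC-dimension is at most V. Say that a labelled sample *fits* j if its inputs lie in K_j and some weight vector in Θ_j produces its labels.

Our rule takes the least j which the sample fits, and applies the one-inclusion rule for (K_j, Θ_j). Outside K_j it guesses 0. The set of labellings which Θ_j produces depends definably on the inputs, so the rule can be chosen measurable.

Fix μ and θ. Let j* be the least index such that samples of every size fit j* almost surely. It exists because, by Theorem 2, some pair has supp μ ⊂ K_j and θ ∈ Θ_j.

For each j < j* there is a sample size at which the probability of fitting j is less than 1. Splitting a sample into blocks of that size, we see that ν examples fit j with probability exponentially small in ν. So the rule selects j* except with probability at most Ce^{−cν}.

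Almost surely the ν examples and the test input together fit j*. By exchangeability, the one-inclusion rule for j* errs with probability at most V/(ν+1). ∎

**4.3. Proof of Theorem 4.** As in [KS97], each weight stores many bits. Put g(t) = 4σ(t) − 2. This function is odd and increasing, and g(t) ≤ t for t ≥ 0.

An input consists of z ∈ R^w and scalars b, ρ_1, …, ρ_{m−1}, e_1, …, e_m. The network computes

t_1 = z·θ − b,  t_{j+1} = g(t_j)² − ρ_j,  τ = Σ_j e_j g(t_j).

Let K ⊂ [−1,1]^w be a closed cube with centre c and half-side ρ_0 > 0. Put ρ_j = g(ρ_{j−1})²/2, so that ρ_j ≤ ρ_{j−1}. We attach H = mw inputs to K. The input (i, j) has these values of ρ, has b = c_i, and has z and e equal to the i-th and j-th unit vectors. Its label is given by the sign of t_j, computed from t_1 = θ_i − c_i.

Any signs of t_1, …, t_m can be prescribed. Choose t_m of the required sign with 0 < |t_m| < ρ_{m−1}. If |t_{j+1}| < ρ_j, then 0 < t_{j+1} + ρ_j < g(ρ_{j−1})². So the equation g(t_j)² = t_{j+1} + ρ_j has a solution of either sign with |t_j| < ρ_{j−1}.

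Doing this for each i realizes any labelling of the H inputs by an interior point of K, with all |t_j| < ρ_0. Taking ρ_0 small proves (a). The signs are strict, so each labelling is realized throughout some closed subcube of K.

For (b) we use a random target, in the manner of [AL98] and [BHMST23]. Start with K_1 = [−1,1]^w. Given K_i, label its H inputs by independent fair coins. Let K_{i+1} be a subcube, fixed in advance for each labelling, which realizes these labels. Take θ in the intersection of all the K_i.

Put γ = 1/(4H). The distribution μ picks level i with probability β_i = (1−γ)γ^{i−1}, and then one of the H inputs of K_i uniformly. Let ν_i = ⌊H/(2β_i)⌋.

Fix one of the H positions at level i. The probability that ν_i examples avoid both this position and all deeper levels is at least

1 − ν_iβ_i(1/H + γ/(1−γ)) ≥ 1 − 1/2 − 1/6 = 1/3.

On that event, the sample and the input at this position are independent of the coin which labels it. So the rule errs there with probability ½.

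Let E_i ∈ [0, 1] be the probability of error after ν_i examples, given the coins and given that the test input is drawn at level i. We have shown that the mean of E_i is at least 1/6. By Fatou's lemma applied to 1 − E_i, some outcome of the coins has limsup E_i ≥ 1/6. For that outcome err_{ν_i} ≥ β_iE_i, while ν_iβ_i → H/2. This proves (b). ∎

## 5 Generalization and Prospects

**5.1.** Theorem 1 has a complex counterpart.

**Corollary.** *Let f be a holomorphic Noetherian chain of length q and degree at most d on an open subset of C^n, and put N = n + q. Every point has a neighbourhood in which every complex system of degree at most d has at most (40d(2N+1))^{2N+1} isolated solutions, counted with multiplicity.*

*Proof.* Subtracting a small regular value splits an isolated solution of multiplicity j into j nondegenerate solutions nearby. The real and imaginary parts of f form a real Noetherian chain of length 2q in 2n variables, of degree at most d. Apply Theorem 1. ∎

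For a fixed chain, this gives a singly exponential answer to the question of [GK98] mentioned in the Introduction. The coefficients of the equations may be deformed arbitrarily, and the limiting intersection need not be isolated.

**5.2.** The radius in Theorem 1 comes from an argument by contradiction, and we have no estimate for it. An explicit radius would give an explicit VC-dimension bound for bounded inputs and weights, by covering the weight set with small balls.

For unbounded weights, any global argument must use more than we do, since our class of activations includes sin, for which the VC-dimension can be infinite. Whether triangularity can take the place of the Lemma in 3.5, and so remove the quadratic term from the global Pfaffian bound, is left open.

## References

[AL98] A. Antos, G. Lugosi, Strong Minimax Lower Bounds for Learning, Machine Learning 30 (1998), pp. 31–56.

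[BI94] G. M. Benedek, A. Itai, Nonuniform Learnability, J. Comput. System Sci. 48 (1994), pp. 311–323.

[B24] G. Binyamini, Log-Noetherian Functions, preprint, 2024.

[BN15] G. Binyamini, D. Novikov, Multiplicities of Noetherian Deformations, Geom. Funct. Anal. 25 (2015), pp. 1413–1439.

[BHMST23] O. Bousquet, S. Hanneke, S. Moran, J. Shafer, I. Tolstikhin, Fine-Grained Distribution-Dependent Learning Curves, Proc. 36th COLT (2023).

[D86] L. van den Dries, A Generalization of the Tarski–Seidenberg Theorem, and Some Nondefinability Results, Bull. AMS 15 (1986), pp. 189–193.

[D98] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[G95] A. Gabrielov, Multiplicities of Pfaffian Intersections, and the Łojasiewicz Inequality, Selecta Math. 1 (1995), pp. 113–127.

[G99] A. Gabrielov, Multiplicity of a Zero of an Analytic Function on a Trajectory of a Vector Field, Fields Inst. Commun. 24 (1999), pp. 191–200.

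[GK98] A. Gabrielov, A. Khovanskii, Multiplicity of a Noetherian Intersection, AMS Transl. Ser. 2, 186 (1998), pp. 119–130.

[HLW94] D. Haussler, N. Littlestone, M. K. Warmuth, Predicting {0,1}-Functions on Randomly Drawn Points, Information and Computation 115 (1994), pp. 248–292.

[H76] M. W. Hirsch, Differential Topology, Springer-Verlag, 1976.

[KM95] M. Karpinski, A. Macintyre, Bounding VC-Dimension for Neural Networks: Progress and Prospects, Proc. EuroCOLT (1995).

[KM97] M. Karpinski, A. Macintyre, Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks, J. Comput. System Sci. 54 (1997), pp. 169–176.

[K91] A. G. Khovanskii, Fewnomials, American Mathematical Society, 1991.

[KS97] P. Koiran, E. D. Sontag, Neural Networks with Quadratic VC Dimension, J. Comput. System Sci. 54 (1997), pp. 190–198.

[LN26] M. Lotz, A. Natarajan, Khovanskii's Bezout-type Theorem for Pfaffian Functions: A Self-Contained Proof, and Applications, arXiv:2607.29267, 2026.

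[M64] J. Milnor, On the Betti Numbers of Real Varieties, Proc. AMS 15 (1964), pp. 275–280.

[M29] M. Morse, Singular Points of Vector Fields under General Boundary Conditions, Amer. J. Math. 51 (1929), pp. 165–178.

[P68] C. C. Pugh, A Generalized Poincaré Index Formula, Topology 7 (1968), pp. 217–226.

[W68] H. E. Warren, Lower Bounds for Approximation by Nonlinear Manifolds, Trans. AMS 133 (1968), pp. 167–178.
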